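\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\ber}{\mathfrak{b}}
\newcommand{\gau}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Chain Rule for Bernoulli Processes\\ and Martingale Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Rademacher complexity of the image of a set under a uniformly Lipschitz function class is bounded, up to a constant, by the Rademacher complexities of the set and of the class alone. For sums of classes defined by feature maps into a Banach space, this happens if and only if the space satisfies the decoupling inequality for dyadic martingales, a one-sided form of the UMD property. A second chain rule, for Lipschitz subsets of an arbitrary kernel ball, shows that the Ajtai--Koml\'os--Tusn\'ady matching bound holds uniformly over a class of planar maps. The proofs combine the Bednorz--Lata{\l}a theorem with the Gaussian correlation inequality.
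\end{abstract}

\section{Introduction}

Many learning methods choose a representation of the data and a predictor at the same time. Their generalization error is governed by the Rademacher complexity of a composite class, and one would like to estimate this quantity one layer at a time. The contraction principle does so when the outer layer is a single Lipschitz function. This paper concerns the case where the outer function also ranges over a class.

Throughout, $(\eps_i)$ and $(\eps_i')$ are independent uniform signs, $\xi=(\xi_i)$ is a standard Gaussian vector, and $|\cdot|$ is the Euclidean norm. For a subset $T$ of a Euclidean space with fixed coordinates, put
\[
\ber(T):=\E\sup_{t\in T}\ip{\eps}{t},\qquad \gau(T):=\E\sup_{t\in T}\ip{\xi}{t}.
\]
We view $t=(t_1,\dots,t_n)\in(\R^k)^n$ as a vector with $kn$ coordinates. For a class $\cF$ of real functions on $\R^k$, let $f(t):=(f(t_i))_{i\le n}$, $\cF(t):=\{f(t):f\in\cF\}$ and $\cF(T):=\bigcup_{t\in T}\cF(t)$. The notation $a\lesssim b$ hides a universal constant.

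Suppose that every $f\in\cF$ is $L$-Lipschitz. Following Maurer's work on Gaussian processes \cite{Maurer}, Chu and Raginsky \cite{CR} asked for a bound on $\ber(\cF(T))$ in terms of the Rademacher complexities of $\cF$ and $T$ alone. The natural candidate is
\begin{equation}\label{eq:ideal}
\ber(\cF(T))\le C\Big(L\,\ber(T)+\sup_{t\in T}\ber(\cF(t))\Big),
\end{equation}
with $C$ independent of $k$, $n$ and $T$. The second term cannot be improved, since it is a lower bound for the left-hand side. We show that the validity of \eqref{eq:ideal} is decided by a martingale inequality.

Given a real Banach space $B$ and an $L$-Lipschitz map $\phi:\R^k\to B$, consider the class of $L$-Lipschitz functions
\[
\cF_\phi:=\{x\mapsto\ip{y}{\phi(x)}:\ y\in B^*,\ \|y\|\le1\}.
\]
Every symmetric, pointwise bounded, uniformly Lipschitz class $\cF$ has the same complexities as a class of this form: take $\phi(x)=(f(x))_{f\in\cF}\in\ell^\infty(\cF)$. A map $\phi=(\phi_1,\phi_2,\dots)$ into $\ell^1(B)$ gives the sum of classes $\cF_{\phi_1}+\cF_{\phi_2}+\cdots$.

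\begin{definition}
Let $\kappa(B)$ be the least $\kappa\in[0,\infty]$ such that, for all $m$ and all maps $v_j:\{\pm1\}^{j-1}\to B$,
\begin{equation}\label{eq:dec}
\E\Big\|\sum_{j=1}^m\eps_j\,v_j(\eps_1,\dots,\eps_{j-1})\Big\|
\le\kappa\,\E\Big\|\sum_{j=1}^m\eps_j'\,v_j(\eps_1,\dots,\eps_{j-1})\Big\|.
\end{equation}
\end{definition}

Finiteness of $\kappa(B)$ is the dyadic version of the property UMD$^-$ introduced by Garling \cite{Garling}. It is unchanged if first moments are replaced by $p$th moments \cite{CG}, so it passes from $B$ to $L^p(B)$ for $1\le p<\infty$. It holds in all UMD spaces, and also in nonreflexive spaces such as $L^1$; see \cite{CV,CG}. Our main result is the following characterization.

\begin{theorem}\label{thm:main}
For a Banach space $B$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(B)<\infty$.
\item[(ii)] There is a constant $C$ such that \eqref{eq:ideal} holds for $\cF=\cF_\phi$, for all $k,n$, all $L$-Lipschitz maps $\phi:\R^k\to\ell^1(B)$ and all $T\subset(\R^k)^n$.
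\item[(iii)] Statement (ii) holds for $k=1$.
\end{enumerate}
The constant in (ii) can be chosen to depend only on $\kappa(B)$, and any constant valid in (iii) is at least $\kappa(B)$.
\end{theorem}

In particular, \eqref{eq:ideal} holds for every Lipschitz feature map into a space with $\kappa(B)<\infty$. Since $\kappa(\ell^\infty)=\infty$, it fails for general Lipschitz classes, even on the real line.

The chain rule of Chu and Raginsky \cite[Theorem~1]{CR} states that
\begin{equation}\label{eq:CR}
\ber(\cF(T))\lesssim L\,\ber(T)+\Delta(S)\,\mathfrak r(\cF,S)+\ber(\cF(\tau)),\qquad
\mathfrak r(\cF,S):=\sup_{s,t\in S}\frac{\E\sup_{f\in\cF}\ip{\eps}{f(s)-f(t)}}{|s-t|},
\end{equation}
where $S$ is an auxiliary set, $\Delta(S)$ is its diameter and $\tau\in S$. Maurer's Gaussian inequality has the same form. The middle term is harmless when $B$ has type $2$. In general it is not: for the $1$-Lipschitz functions on an interval, $\mathfrak r$ can equal $\sqrt n$. Theorem~\ref{thm:main} identifies when this term can be dispensed with. Its proof goes through the inequality
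\begin{equation}\label{eq:op}
\E\sup_{A\in\mathcal A}\|A\xi\|\le C\Big(\gamma_2(\mathcal A,\|\cdot\|_{\ell^2\to B})+\sup_{A\in\mathcal A}\E\|A\xi\|\Big)
\end{equation}
for families of operators $A:\R^n\to B$, which we obtain whenever $\kappa(B)<\infty$. For Hilbert spaces, \eqref{eq:op} is due to Krahmer, Mendelson and Rauhut \cite{KMR}. Their argument expands $\|A\xi\|^2$ as a quadratic form, which is not possible here.

Theorem~\ref{thm:main} requires a whole unit ball of functions to be Lipschitz. In the Hilbertian case, the class that is Lipschitz can be much smaller than the ball that measures its size.

\begin{theorem}\label{thm:kernel}
Let $\sX\subset\R^k$ be closed and convex, and let $K$ be any positive semidefinite kernel on $\sX$. Let $\cF$ be a class of $L$-Lipschitz functions on $\sX$ whose norms in the reproducing kernel Hilbert space of $K$ are at most $\varrho$. Then, for every $T\subset\sX^n$,
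\[
\ber(\cF(T))\lesssim L\,\ber(T)+\varrho\,\Big(n\sup_{x\in\sX}K(x,x)\Big)^{1/2}.
\]
\end{theorem}

No smoothness of $K$ is assumed. The kernel bounds in \cite{Maurer,CR} use the Lipschitz constant of the entire ball, which is $\varrho/\sigma$ for a Gaussian kernel of bandwidth $\sigma$ and is infinite for the Laplace kernel. For the full Lipschitz class in the plane, Theorem~\ref{thm:kernel} replaces the remainder $\sqrt n\log n$ of \cite[Theorem~2]{CR} by the optimal $\sqrt{n\log n}$.

\begin{remark}
Sums of classes are needed for the converse in Theorem~\ref{thm:main}. By \eqref{eq:CR} and the construction of $S$, inequality \eqref{eq:ideal} holds for maps into any space of type $2$. Such a space can be nonreflexive \cite{James}, whereas type $2$ together with \eqref{eq:dec} implies reflexivity \cite{Pisier}. We have not tried to optimize the dependence of $C$ on $\kappa(B)$.
\end{remark}

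Section~\ref{sec:prelim} collects the tools we use, Section~\ref{sec:proofs} proves the two theorems, and Section~\ref{sec:examples} gives applications. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

All our suprema range over subsets of Euclidean spaces. By separability and monotone convergence, it suffices to prove the upper bounds for finite index sets.

An admissible sequence of a metric space $(T,d)$ is an increasing sequence of partitions $(\mathcal Q_r)_{r\ge0}$ with $|\mathcal Q_0|=1$ and $|\mathcal Q_r|\le2^{2^r}$. Write $Q_r(t)$ for the cell containing $t$ and $\Delta$ for diameter, and set
\[
\gamma_2(T,d):=\inf\ \sup_{t\in T}\sum_{r\ge0}2^{r/2}\Delta(Q_r(t)),
\]
where the infimum is over admissible sequences. This functional is monotone in $T$. Taking products of partitions gives $\gamma_2(T\times T',d+d')\lesssim\gamma_2(T,d)+\gamma_2(T',d')$. For Euclidean sets we have $\ber(T)\le\sqrt{\pi/2}\,\gau(T)$, and the majorizing measure theorem \cite{Talagrand} gives $\gamma_2(T,|\cdot|)\lesssim\gau(T)$.

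\begin{theorem}[Bednorz--Lata{\l}a \cite{BL}]\label{thm:BL}
Every finite $T\subset\R^n$ is contained in a sum $T_1+T_2$ with $\sup_{t\in T_1}\|t\|_1\lesssim\ber(T)$ and $\gau(T_2)\lesssim\ber(T)$.
\end{theorem}

The next lemma is the reduction to Gaussian processes used in \cite{CR}.

\begin{lemma}\label{lem:reduce}
Let $\sX\subset\R^k$ be closed and convex, and let $T\subset\sX^n$ be finite. There is a finite $T'\subset\sX^n$ with $\gamma_2(T',|\cdot|)\lesssim\ber(T)$ such that, for every class $\cF$ of $L$-Lipschitz functions on $\sX$,
\[
\ber(\cF(T))\lesssim L\,\ber(T)+\gau(\cF(T')),\qquad
\sup_{t\in T'}\ber(\cF(t))\lesssim L\,\ber(T)+\sup_{t\in T}\ber(\cF(t)).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:BL} in $\R^{kn}$. For each $t\in T$, choose a decomposition and let $\pi(t)$ be the Euclidean projection of its $T_2$-component onto $\sX^n$. Put $T'=\pi(T)$. The projection is a contraction in each factor $\R^k$. Hence $\sum_i|t_i-\pi(t)_i|\lesssim\ber(T)$, and $\gau(T')\le\gau(T_2)$ by the Sudakov--Fernique inequality. It follows that $\|f(t)-f(\pi(t))\|_1\lesssim L\,\ber(T)$ for all $f$ and $t$, which gives both estimates.
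\end{proof}

\begin{lemma}\label{lem:cotype}
We have $\kappa(\ell^\infty)=\infty$. If $\kappa(B)\le\kappa<\infty$, then $\E\|\sum_j\xi_jb_j\|\le c_\kappa\E\|\sum_j\eps_jb_j\|$ for all finite sequences $(b_j)$ in $B$, where $c_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
In $\ell^\infty(\{\pm1\}^m)$, let the coordinate $\sigma$ of $v_j$ be $\sigma_j\mathbf 1\{\sigma_i=\eps_i\text{ for all }i<j\}$. The left-hand side of \eqref{eq:dec} equals $m$. The expectation on the right is at most $1+\E\max_j|\sum_{i\le j}\eps_i\eps_i'|\le1+2\sqrt m$. This proves the first claim, and shows that a space with $\kappa(B)<\infty$ does not contain the spaces $\ell^\infty_n$ uniformly. By the Maurey--Pisier theorem \cite[Chapter~9]{LT}, Gaussian sums in such a space are dominated by Rademacher sums. The constant is uniform over spaces with $\kappa(B)\le\kappa$, because this condition is preserved by countable $\ell^1$-sums.
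\end{proof}

We now turn to entropy. Let $\mu$ be the standard Gaussian measure on $\R^n$, let $D(\nu)$ be the relative entropy of $\nu$ with respect to $\mu$, and write $\nu(\psi):=\int\psi\,d\nu$. For a random vector $z$, we write $D(z)$ for the relative entropy of its law. Let $H$ denote Shannon entropy. We use three standard facts:
\begin{align}
-\log\mu(e^{-\psi})&\le D(\nu)+\nu(\psi),\quad\text{with equality if }\nu\propto e^{-\psi}\mu;\label{eq:gibbs}\\
\E\,D(\mathrm{Law}(z\mid\omega))&\le D(z)+H(\omega),\quad\text{if $\omega$ takes finitely many values};\label{eq:cond}\\
\mathsf W_2(\nu,\mu)^2&\le2D(\nu).\label{eq:T2}
\end{align}
Here $\mathsf W_p$ is the Wasserstein distance of order $p$, and \eqref{eq:T2} is Talagrand's transportation inequality \cite{T2}. The sublevel sets of $D$ are convex and weakly compact, and they have bounded second moments.

We need an entropic form of generic chaining, in the spirit of \cite{AAV,Liu,LZ}. Keeping only every $M$th scale makes the first sum below as small as we wish.

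\begin{lemma}\label{lem:tree}
Let $s$ be a random point of a finite metric space $S$ with at least two points, and let $M\ge2$ be an integer. There are increasing partitions $\mathcal P_0=\{S\},\mathcal P_1,\dots,\mathcal P_m$, the last consisting of singletons, with the following property. Let $\omega_l$ be the cell of $\mathcal P_l$ containing $s$, and put
\[
\delta_l^2:=\E\,\Delta(\omega_l)^2,\qquad h_0:=0,\qquad h_l:=2h_{l-1}+H(\omega_l).
\]
Then
\[
\sum_{l=0}^m\delta_l\sqrt{h_l}\lesssim\frac{\gamma_2(S)}{M},\qquad
\sum_{l=1}^m\delta_{l-1}\sqrt{h_l}\lesssim2^M\gamma_2(S).
\]
\end{lemma}

Finally, Royen's Gaussian correlation inequality \cite{Royen} implies that $\mu(uv)\ge\mu(u)\mu(v)$ for even log-concave functions $u,v$. Nakamura and Tsuji \cite{NT} showed that symmetry can be relaxed to centering. We use only the following case of their extension, and derive it from Royen's theorem in the appendix.

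\begin{lemma}\label{lem:centered}
If $u>0$ is log-concave and $\mu$-integrable, and $\int x\,u(x)\,\mu(dx)=0$, then
\[
\int u(x)u(-x)\,\mu(dx)\ge\mu(u)^2.
\]
\end{lemma}

\section{Proofs of Main Results}\label{sec:proofs}

The difficulty in \eqref{eq:op} is that the maximizing operator depends on $\xi$. We reveal the maximizer one scale at a time, which turns the supremum into a martingale. Decoupling then replaces the increments of this martingale by resampled increments with independent signs. For this to help, the signed sum of the resampled increments must be dominated by a single standard Gaussian vector, however many scales there are. The next two lemmas arrange this.

Write $\rho\preceq\nu$ if $\rho(\psi)\le\nu(\psi)$ for all convex $\psi:\R^n\to\R$. By monotone approximation, it is enough to test Lipschitz convex functions. A measure is \emph{symmetric} if it is invariant under $x\mapsto-x$.

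\begin{lemma}\label{lem:minorant}
For every centered probability measure $\nu$ with $D(\nu)<\infty$, there is a symmetric probability measure $\rho\preceq\nu$ with $D(\rho)\le2D(\nu)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of symmetric probability measures with $D(\rho)\le2D(\nu)$. It is convex and weakly compact, and $\rho\mapsto\rho(\psi)$ is continuous on it for Lipschitz $\psi$. By the minimax theorem, it suffices to show that $\inf_{\rho\in\mathcal K}\rho(\psi)\le\nu(\psi)$ for each Lipschitz convex $\psi$.

For $\beta\ge0$, let $\rho_\beta\propto e^{-\beta\psi(x)-\beta\psi(-x)}\mu(dx)$. Choose $a\in\R^n$ to minimize the $\mu$-integral of $u(x):=e^{\ip ax-\beta\psi(x)}$. The first-order condition is the centering hypothesis of Lemma~\ref{lem:centered}. That lemma, \eqref{eq:gibbs} and the centering of $\nu$ give
\[
D(\rho_\beta)+2\beta\rho_\beta(\psi)=-\log\int u(x)u(-x)\,\mu(dx)\le-2\log\mu(u)\le2D(\nu)+2\beta\nu(\psi).
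\]
If $\mu(\psi)\le\nu(\psi)$, take $\rho=\rho_0=\mu$. If $\rho_\beta(\psi)=\nu(\psi)$ for some $\beta$, the display shows that $\rho_\beta\in\mathcal K$, and we take $\rho=\rho_\beta$. Otherwise, by continuity, $\rho_\beta(\psi)>\nu(\psi)$ for all $\beta$. Then every $\rho_\beta$ lies in $\mathcal K$, and $\rho_\beta(\psi)-\nu(\psi)\le D(\nu)/\beta\to0$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\rho$ be a symmetric probability measure with $D(\rho)<\infty$. Let $(x,\omega)$ be a random pair, where $x\in\R^n$, $D(x)<\infty$, and $\omega$ takes finitely many values. One can assign to each value of $\omega$ a vector $e_\omega$ and a symmetric probability measure $\rho_\omega$ so that $\E e_\omega=0$ and
\begin{align}
\E|e_\omega|^2+\E D(\rho_\omega)&\le2D(\rho)+2H(\omega),\label{eq:s1}\\
\E\big|e_\omega-\E[x\mid\omega]\big|^2&\le4D(\rho)+4D(x),\label{eq:s2}\\
\E\int\psi(\theta e_\omega+z)\,\rho_\omega(dz)&\le\rho(\psi)\quad\text{for all convex $\psi$ and $\theta=\pm1$.}\label{eq:s3}
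\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:T2} and the triangle inequality, we can couple $z\sim\rho$ with $(x,\omega)$ so that $\E|z-x|^2\le4D(\rho)+4D(x)$. Put $e_\omega:=\E[z\mid\omega]$. Then $\E e_\omega=0$, and \eqref{eq:s2} follows from Jensen's inequality.

Let $\nu_\omega$ be the conditional law of $z-e_\omega$, and let $\rho_\omega\preceq\nu_\omega$ be given by Lemma~\ref{lem:minorant}. Since $\nu_\omega$ is centered, $D(\mathrm{Law}(z\mid\omega))=D(\nu_\omega)+|e_\omega|^2/2$. Thus \eqref{eq:cond} gives \eqref{eq:s1}. For $\theta=1$, \eqref{eq:s3} follows from $\rho_\omega\preceq\nu_\omega$. For $\theta=-1$, apply this case to $\psi(-\,\cdot)$ and use the symmetry of $\rho$ and $\rho_\omega$.
\end{proof}

We now describe the construction behind both theorems. Let $(T,d)$ be a finite metric space, let $A_t:\R^n\to B$, $t\in T$, be linear operators, and let $\cY$ be a finite subset of the unit ball of $B^*$. Assume that
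\begin{equation}\label{eq:weakLip}
|(A_s-A_t)^*y|\le d(s,t)\qquad\text{for all }s,t\in T,\ y\in\cY.
\end{equation}
The quantity to be bounded is
\[
W:=\E\max_{t\in T,\,y\in\cY}\ip{y}{A_t\xi},
\]
which we may assume to be positive. Fix an integer $M\ge2$ and put $\lambda:=M2^M$. Equip $S:=\{(t,A_t^*y):t\in T,\ y\in\cY\}$ with the metric $\lambda d(t,t')+|x-x'|$. By the majorizing measure theorem, $\gamma_2(S)\lesssim W+\lambda\gamma_2(T,d)$.

Let $(\mathbf t,\mathbf y)$ be a measurable maximizer in the definition of $W$, and let $X:=A_{\mathbf t}^*\mathbf y$. Apply Lemma~\ref{lem:tree} to the random point $(\mathbf t,X)\in S$. The cells of positive probability, labelled by their levels, form a tree. The sequence $(\omega_l)_{l\le m}$ is a Markov chain on this tree, with transition kernel $P(\cdot\mid\omega)$. We call any chain with the same law a \emph{branch}.

For a cell $\omega$, let $\xi(\omega)$, $X(\omega)$ and $y(\omega)$ be the conditional means of $\xi$, $X$ and $\mathbf y$ given $(\mathbf t,X)\in\omega$. Let $A(\omega):=A_t$ for some fixed $(t,x)\in\omega$. Define
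\[
W_l:=\E\ip{\xi(\omega_l)}{X(\omega_l)-X(\omega_{l-1})},\qquad
\eta_l:=4\delta_{l-1}\sqrt{h_{l-1}}+\frac2\lambda\,\delta_{l-1}\sqrt{h_l}.
\]
Telescoping and Lemma~\ref{lem:tree} give
\begin{equation}\label{eq:eta}
\sum_{l=1}^mW_l=\E\ip{\xi}{X-\E X}=W,\qquad
\eta:=\sum_{l=1}^m\eta_l\lesssim\frac WM+2^M\gamma_2(T,d).
\end{equation}

Given a cell $\omega$ of level $l-1$ and a symmetric $\rho$ with $D(\rho)<\infty$, apply Lemma~\ref{lem:split} to $\rho$ and the conditional law of $(\xi,\omega_l)$ given $\omega_{l-1}=\omega$. This assigns a vector and a measure to each child $\omega'$ of $\omega$. We fix one such assignment and denote the pair by $\mathrm{split}(\rho,\omega')$.

Let $(\omega_l)$ be a branch and let $J\subset\{1,\dots,m\}$. For $l\in J$, draw $\tilde\omega_l\sim P(\cdot\mid\omega_{l-1})$, independently given the branch. For $l\notin J$, put $\tilde\omega_l:=\omega_l$. Starting from $\rho_0:=\mu$, define
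\[
(e_l,\rho_l'):=\mathrm{split}(\rho_{l-1},\tilde\omega_l),\qquad
\rho_l:=\begin{cases}\rho_l',&l\in J,\\ \rho_{l-1},&l\notin J.\end{cases}
\]
We call $(\tilde\omega_l,e_l)_{l\le m}$ the \emph{sequence resampled on $J$}. One can think of $\rho_l$ as the part of the Gaussian measure that is still unused after $l$ steps.

\begin{proposition}\label{prop:resample}
For every $J$ and $l$, we have $\E[e_l\mid\omega_{<l},\tilde\omega_{<l}]=0$ and
\begin{align}
\E\big[|e_l|\,\Delta(\omega_{l-1})\big]&\le\lambda\eta_l,\label{eq:r1}\\
\E\ip{y(\tilde\omega_l)}{A(\omega_{l-1})e_l}&\ge W_l-\eta_l.\label{eq:r2}
\end{align}
Moreover, for all deterministic signs $(\theta_l)$,
\begin{equation}\label{eq:r3}
\mathrm{Law}\Big(\sum_{l\in J}\theta_le_l\ \Big|\ \omega_0,\dots,\omega_m\Big)\preceq\mu.
\end{equation}
\end{proposition}

\begin{proof}
Given $(\omega_{<l},\tilde\omega_{<l})$, the measure $\rho_{l-1}$ is determined, and $\tilde\omega_l$ has law $P(\cdot\mid\omega_{l-1})$ whether or not $l\in J$. So Lemma~\ref{lem:split} applies conditionally, and $e_l$ has conditional mean zero. If $\E D(\rho_{l-1})\le2h_{l-1}$, then \eqref{eq:s1} gives
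\[
\E|e_l|^2+\E D(\rho_l')\le4h_{l-1}+2H(\omega_l)=2h_l.
\]
By induction, $\E D(\rho_l)\le2h_l$ and $\E|e_l|^2\le2h_l$ for all $l$. The Cauchy--Schwarz inequality now gives \eqref{eq:r1}.

By \eqref{eq:s2} and \eqref{eq:cond}, $\E|e_l-\xi(\tilde\omega_l)|^2\le8h_{l-1}+4H(\omega_{l-1})\le12h_{l-1}$. The pair $(\omega_{l-1},\tilde\omega_l)$ has the same law as $(\omega_{l-1},\omega_l)$, and $|X(\tilde\omega_l)-X(\omega_{l-1})|\le\Delta(\omega_{l-1})$. Therefore
\[
\E\ip{e_l}{X(\tilde\omega_l)}=\E\ip{e_l}{X(\tilde\omega_l)-X(\omega_{l-1})}\ge W_l-\delta_{l-1}\sqrt{12h_{l-1}}.
\]
Averaging \eqref{eq:weakLip} over the cell $\tilde\omega_l$ shows that $|X(\tilde\omega_l)-A(\omega_{l-1})^*y(\tilde\omega_l)|\le\Delta(\omega_{l-1})/\lambda$. Making this substitution costs at most $\delta_{l-1}\sqrt{2h_l}/\lambda$, which proves \eqref{eq:r2}.

For \eqref{eq:r3}, condition on the branch and fix a Lipschitz convex $\psi$. The cells $\tilde\omega_l$, $l\in J$, are then independent with laws $P(\cdot\mid\omega_{l-1})$. By \eqref{eq:s3}, applied to translates of $\psi$, the sequence
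\[
\Psi_l:=\int\psi\Big(\sum_{j\in J,\ j\le l}\theta_je_j+z\Big)\,\rho_l(dz)
\]
is a supermartingale with $\Psi_0=\mu(\psi)$. Since $\rho_m$ is centered, $\Psi_m\ge\psi(\sum_{l\in J}\theta_le_l)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the operator inequality \eqref{eq:op}.

\begin{proposition}\label{prop:op}
Suppose that $\kappa(B)\le\kappa<\infty$ and that $\|A_s-A_t\|_{\ell^2\to B}\le d(s,t)$ for all $s,t\in T$. Then
\[
\E\max_{t\in T}\|A_t\xi\|\le C_\kappa\Big(\gamma_2(T,d)+\max_{t\in T}\E\|A_t\xi\|\Big),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:weakLip} holds for every finite $\cY$, so it suffices to bound $W$. Let $N\ge2$ be an integer depending only on $\kappa$, to be chosen below.

We grow a branch by selecting among $N$ candidates at each level. Given the first $l-1$ steps, draw $\omega_{l,1},\dots,\omega_{l,N}$ independently from $P(\cdot\mid\omega_{l-1})$. Then draw an independent uniform index $i_l\in\{1,\dots,N\}$ and set $\omega_l:=\omega_{l,i_l}$. We realize $\omega_{l,i}$ as a function of $\omega_{l-1}$ and a seed $\zeta_{l,i}$, where the seeds are i.i.d.\ uniform on $[0,1]$ and independent of $(i_l)$.

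Conditionally on $(i_l)$, the chain $(\omega_l)$ is a branch. For each $i$, the cells $(\omega_{l,i})_l$ then form a sequence resampled on $J_i:=\{l:i_l\ne i\}$. Let $(e_{l,i})_l$ be its vectors, and define
\[
v_{l,i}:=A(\omega_{l-1})e_{l,i},\qquad
w_l:=v_{l,i_l}-\frac1{N-1}\sum_{i\ne i_l}v_{l,i}.
\]
Each $v_{l,i}$ is a function of the seeds and of $i_1,\dots,i_{l-1}$. With uniform signs $(r_l)$ independent of everything else, put
\[
U:=\E\Big\|\sum_lr_lv_{l,i_l}\Big\|,\qquad
V:=\sum_{i=1}^N\E\Big\|\sum_{l\in J_i}r_lv_{l,i}\Big\|.
\]

\emph{Step 1: the selected candidates account for $W$.} The conditional mean of $y(\omega_m)$ given the first $l$ steps is $y(\omega_l)$. Given the first $l-1$ steps and $i_l$, each $v_{l,i}$ with $i\ne i_l$ is centered and independent of $\omega_l$. Hence
\[
\E\ip{y(\omega_m)}{w_l}=\E\ip{y(\omega_l)}{v_{l,i_l}}\ge W_l-\eta_l,
\]
where we applied \eqref{eq:r2} conditionally on the indices. Since $\|y(\omega_m)\|\le1$,
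\begin{equation}\label{eq:step1}
W-\eta\le\E\Big\|\sum_lw_l\Big\|.
\end{equation}

\emph{Step 2: the rejected candidates control the selected ones.} We generate the indices from signs. Let $Z_{l,i}:=\sum_{b=1}^q\eps_{l,i,b}$, and let $i_l$ maximize $Z_{l,i}$ over $i$, with ties broken by an independent uniform ordering. The $i_l$ are independent and uniform, as required. Put $a:=\E\max_iZ_{l,i}$. By exchangeability, $\E[Z_{l,i}\mid i_l]$ equals $a$ if $i=i_l$, and $-a/(N-1)$ otherwise. Conditioning on the seeds and the indices, we obtain, for any deterministic signs $(\theta_l)$,
\[
a\,\E\Big\|\sum_l\theta_lw_l\Big\|\le\E\Big\|\sum_{l,i,b}\eps_{l,i,b}\,\theta_lv_{l,i}\Big\|.
\]
Once the seeds and the tie-breaking orderings are fixed, $v_{l,i}$ depends only on signs from levels below $l$. Thus \eqref{eq:dec} applies to the last sum. We then dominate the decoupled signs by Gaussian variables, sum over $b$, and use Lemma~\ref{lem:cotype}. With fresh standard Gaussian variables $\xi_{l,i}$, this gives
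\[
a\,\E\Big\|\sum_l\theta_lw_l\Big\|
\le\kappa\sqrt{\pi q/2}\;\E\Big\|\sum_{l,i}\xi_{l,i}v_{l,i}\Big\|
\le\kappa c_\kappa\sqrt{\pi q/2}\,(U+V).
\]
Choose an integer $q\ge8\pi\kappa^2c_\kappa^2$. Since $a\to q$ as $N\to\infty$, we can then choose $N$ so that $a\ge q/2$. With these choices,
\begin{equation}\label{eq:half}
\E\Big\|\sum_l\theta_lw_l\Big\|\le\frac{U+V}2.
\end{equation}
Averaging over $\theta$ and using the definition of $w_l$ yields $U\le(U+V)/2+V$, so $U\le3V$. Now \eqref{eq:step1} and \eqref{eq:half} with $\theta\equiv1$ give $W-\eta\le2V$.

\emph{Step 3: the rejected candidates are dominated by a Gaussian vector.} We have $\|A(\omega_m)-A(\omega_{l-1})\|\le\Delta(\omega_{l-1})/\lambda$. By \eqref{eq:r1},
\[
\E\Big\|\sum_{l\in J_i}r_lv_{l,i}\Big\|\le\E\Big\|A(\omega_m)\sum_{l\in J_i}r_le_{l,i}\Big\|+\eta\le\max_t\E\|A_t\xi\|+\eta.
\]
The last inequality is \eqref{eq:r3}, applied conditionally on the indices, the signs $(r_l)$ and the branch, which determines $A(\omega_m)$.

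Altogether, $W\le2N\max_t\E\|A_t\xi\|+3N\eta$. If $M$ is a sufficiently large universal multiple of $N$, then \eqref{eq:eta} gives $3N\eta\le W/2+C'_\kappa\gamma_2(T,d)$. Subtracting $W/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Summing \eqref{eq:dec} over coordinates shows that $\kappa(\ell^1(B))=\kappa(B)=:\kappa$. Let $T$ be finite, and take $T'$ from Lemma~\ref{lem:reduce}. For $t\in T'$, define $A_tx:=\sum_ix_i\phi(t_i)$. Then $\|A_s-A_t\|\le L|s-t|$ by the Cauchy--Schwarz inequality. Proposition~\ref{prop:op} and Lemma~\ref{lem:cotype}, both applied in $\ell^1(B)$, give
\[
\gau(\cF_\phi(T'))=\E\max_{t\in T'}\|A_t\xi\|\le C_\kappa\Big(L\gamma_2(T',|\cdot|)+c_\kappa\max_{t\in T'}\ber(\cF_\phi(t))\Big).
\]
Together with Lemma~\ref{lem:reduce}, this is \eqref{eq:ideal}. The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Fix $v_1,\dots,v_m$ as in \eqref{eq:dec}, normalized so that $\|v_j\|\le1$. Let $\alpha$ and $\alpha'$ be the expectations on the left and on the right of \eqref{eq:dec}, and fix $\delta>0$. We place many copies of the martingale on a tree, and let the inner set record their past.

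Let $V_j:=\{1,\dots,N_1\}\times\dots\times\{1,\dots,N_j\}$ and $n_j:=|V_j|$. Index the sample by $V_1\cup\dots\cup V_m$, and write $u|i$ for the prefix of $u$ of length $i$. For $u\in V_j$ and $b\in B$, let $[u]\otimes b\in\ell^1(V_m;B)$ equal $b/n_m$ at the leaves extending $u$, and zero elsewhere. Its norm is $\|b\|/n_j$.

Choose real numbers $z_u$ at mutual distance at least $2^m+2$. For $u\in V_j$ and $\sigma\in\{\pm1\}^{j-1}$, define
\[
z(u,\sigma):=z_u+\frac{2\iota(\sigma)}{n_j},\qquad\phi(z(u,\sigma)):=[u]\otimes v_j(\sigma),
\]
where $\iota$ is a bijection from $\{\pm1\}^{j-1}$ onto $\{0,\dots,2^{j-1}-1\}$. The map $\phi$ is $1$-Lipschitz on these finitely many points. Extend it to $\R$ by linear interpolation, keeping it constant on the two unbounded intervals.

For a vector of signs $\tau=(\tau_u)$, let $t(\tau)_u:=z(u,(\tau_{u|1},\dots,\tau_{u|j-1}))$ for $u\in V_j$. Then
\[
Y(\eps,\tau):=\Big\|\sum_u\eps_u\phi(t(\tau)_u)\Big\|
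=\frac1{n_m}\sum_{w\in V_m}\Big\|\sum_{j=1}^m\eps_{w|j}\,v_j(\tau_{w|1},\dots,\tau_{w|j-1})\Big\|\le m,
\]
and $\E Y(\eps,\eps)=\alpha$. Put $G(\tau):=\E Y(\eps,\tau)=\ber(\cF_\phi(t(\tau)))$. For uniformly random $\tau$, the variable $G(\tau)$ is an average of $n_1$ independent variables with values in $[0,m]$ and mean $\alpha'$. Take $n_1\ge m^3/\delta^3$ and
\[
T:=\{t(\tau):G(\tau)\le\alpha'+\delta\}.
\]
By Chebyshev's inequality, $t(\eps)\in T$ with probability at least $1-\delta/m$. Consequently,
\[
\ber(\cF_\phi(T))\ge\alpha-\delta,\qquad\sup_{t\in T}\ber(\cF_\phi(t))\le\alpha'+\delta.
\]
The restriction of $t(\tau)-(z_u)_u$ to $V_j$ has Euclidean norm at most $2^j/\sqrt{n_j}$, and it takes at most $2^{n_1+\dots+n_{j-1}}$ values. The subgaussian maximal inequality gives
\[
\ber(T)\le\sum_{j=2}^m2^j\sqrt{\frac{2(n_1+\dots+n_{j-1})}{n_j}}\le\delta,
\]
provided $N_2,\dots,N_m$ grow fast enough. Now (iii) yields $\alpha-\delta\le C(\alpha'+2\delta)$. Letting $\delta\to0$, we conclude that $\kappa(B)\le C$.
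\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

Return to the general construction, with $B$ a Hilbert space. We now assume only \eqref{eq:weakLip}, so the operator norms $\|A_s-A_t\|$ may be arbitrarily large. To avoid them, we decouple the dual martingale $y(\omega_l)$, using its decoupled tangent sequence in the sense of \cite{KW}. Take the sequence resampled on $J=\{1,\dots,m\}$, and set
\[
\tilde x:=\sum_le_l,\qquad\tilde y:=\sum_l\big(y(\tilde\omega_l)-y(\omega_{l-1})\big).
\]
Given the branch, both are sums of martingale differences for the filtration generated by $(\tilde\omega_l)$. Orthogonality and \eqref{eq:r3} give
\[
\E\|\tilde y\|^2=\sum_l\E\|y(\omega_l)-y(\omega_{l-1})\|^2\le1,\qquad
\E\|A(\omega_m)\tilde x\|^2\le\max_t\E\|A_t\xi\|^2.
\]
The martingale property also removes the cross terms in
\[
\E\ip{\tilde y}{A(\omega_m)\tilde x}=\sum_l\E\ip{y(\tilde\omega_l)}{A(\omega_m)e_l}.
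\]
Since $y(\tilde\omega_l)$ lies in the convex hull of $\cY$, condition \eqref{eq:weakLip} gives
\[
\big|(A(\omega_m)-A(\omega_{l-1}))^*y(\tilde\omega_l)\big|\le\Delta(\omega_{l-1})/\lambda.
\]
By \eqref{eq:r1} and \eqref{eq:r2}, it follows that $\E\ip{\tilde y}{A(\omega_m)\tilde x}\ge W-2\eta$. Apply the Cauchy--Schwarz inequality, and take $M$ in \eqref{eq:eta} to be a large universal constant. We obtain
\begin{equation}\label{eq:hilbert}
W\lesssim\gamma_2(T,d)+\max_t\big(\E\|A_t\xi\|^2\big)^{1/2}.
\end{equation}

Now let $\cF$ and $T$ be as in the theorem, both finite, and take $T'$ from Lemma~\ref{lem:reduce}. Let $B$ be the reproducing kernel Hilbert space. Put $\cY:=\cF/\varrho$ and $A_tx:=\varrho\sum_ix_iK(t_i,\cdot)$ for $t\in T'$. Then $A_t^*(f/\varrho)=f(t)$, so $W=\gau(\cF(T'))$ and \eqref{eq:weakLip} holds on $T'$ with $d(s,t)=L|s-t|$. Also, $\E\|A_t\xi\|^2=\varrho^2\sum_iK(t_i,t_i)$. The theorem follows from \eqref{eq:hilbert} and Lemma~\ref{lem:reduce}.\qed

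\section{Examples}\label{sec:examples}

Our first example concerns classes defined by a constraint on the coefficients of an expansion.

\begin{proposition}
Let $1<q_1,q_2\le\infty$, with conjugate exponents $p_1,p_2$. Let $(\psi_{ab})$ be functions on $\R^k$ such that $(\psi_{ab}(x))\in\ell^{p_1}(\ell^{p_2})$ for every $x$. If all members of
\[
\cF=\Big\{\sum_{a,b}\theta_{ab}\psi_{ab}:\ \|\theta\|_{\ell^{q_1}(\ell^{q_2})}\le1\Big\}
\]
are $L$-Lipschitz, then \eqref{eq:ideal} holds with $C$ depending only on $q_1$ and $q_2$.
\end{proposition}

\begin{proof}
We have $\cF=\cF_\phi$ for the $L$-Lipschitz map $\phi(x)=(\psi_{ab}(x))$, and $\kappa(\ell^{p_1}(\ell^{p_2}))<\infty$.
\end{proof}

With a suitably normalized wavelet system, these classes are Besov balls, including H\"older--Zygmund balls. The constant does not depend on the dimension, and the remainder is the actual complexity of $\cF$ on the configurations in $T$. It therefore reflects any low-dimensional structure that they have. The restriction on the exponents is necessary. Every finite-dimensional space embeds almost isometrically in some $\ell^\infty_n$, so the counterexamples from Theorem~\ref{thm:main} can be realized by $\ell^1$ balls of coefficients.

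Our second example is the full Lipschitz class on a square.

\begin{proposition}\label{prop:akt}
Let $\sX=[0,R]^2$, and let $\cF$ consist of all $L$-Lipschitz functions on $\sX$ with $|f(0)|\le LR$. For $n\ge2$ and every $T\subset\sX^n$,
\[
\ber(\cF(T))\lesssim L\Big(\ber(T)+R\sqrt{n\log n}\Big).
\]
\end{proposition}

\begin{proof}
We use the Fourier smoothing argument of Bobkov and Ledoux \cite{BobL}. By scaling, assume $L=1$ and $R=\pi$. Extend each $f\in\cF$ by reflections to a $1$-Lipschitz function that is $2\pi$-periodic in each variable. By Parseval's identity, its Fourier coefficients satisfy $\sum_{j\in\mathbb Z^2}(1+|j|^2)|\hat f(j)|^2\lesssim1$.

Let $s:=n^{-1/2}$ and $f_s(x):=\E f(x+s\xi)$, where $\xi$ is standard Gaussian in $\R^2$. Then $f_s$ is $1$-Lipschitz and $\|f-f_s\|_\infty\le\sqrt2\,s$. Its Fourier coefficients are $\hat f(j)e^{-s^2|j|^2/2}$. Hence $f_s$ has norm $\lesssim1$ in the reproducing kernel Hilbert space of
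\[
K(x,x'):=\sum_{j\in\mathbb Z^2}\frac{e^{-s^2|j|^2}}{1+|j|^2}\cos\ip{j}{x-x'},\qquad K(x,x)\lesssim\log n.
\]
Apply Theorem~\ref{thm:kernel} to $\{f_s:f\in\cF\}$. The smoothing changes the complexity by at most $\sqrt{2n}$.
\end{proof}

To interpret this bound, let $\mathcal G$ be a countable class of measurable maps into $[0,R]^2$. Let $P_n$ be the empirical measure of an i.i.d.\ sample $Z=(Z_1,\dots,Z_n)$ from $P$. Kantorovich duality and symmetrization turn Proposition~\ref{prop:akt} into
\[
\E\sup_{g\in\mathcal G}\mathsf W_1(g_\#P_n,\,g_\#P)\lesssim\frac{\E\,\ber(\mathcal G(Z))}n+R\sqrt{\frac{\log n}n}.
\]
By the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, the second term is already needed for a single map $g$ with $g_\#P$ uniform. The first term in Proposition~\ref{prop:akt} is needed as well, since the two functions $x\mapsto Lx_1$ and $x\mapsto Lx_2$ give $\ber(\cF(T))\ge L\,\ber(T)/2$.

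\appendix
\section{Auxiliary results and proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:tree}}

Rescale so that $\Delta(S)=1$. Then $\Gamma:=\gamma_2(S)\ge1$. Choose an admissible sequence with $\sum_r2^{r/2}\Delta_r(x)\le2\Gamma$ for all $x\in S$, where $\Delta_r(x):=\Delta(Q_r(x))$. Since $S$ is finite, its cells are eventually singletons. For $j\ge1$, let
\[
r_j(x):=\min\{r:\ 2^j\Delta_r(x)\le2^{r/2}\}\ge1.
\]
The function $r_j$ is constant on the set $R_j(x):=Q_{r_j(x)}(x)$, so these sets form a partition $\mathcal R_j$. The partitions increase with $j$, and consist of singletons for large $j$.

Give weight $2^{-r-2^r}$ to each cell of $\mathcal R_j$ on which $r_j=r$. The weights sum to at most one, so $H(R_j(s))\le2\,\E\,2^{r_j(s)}$. Now fix $x$ and $r$. Every $j$ with $r_j(x)=r$ satisfies $2^j\Delta_r(x)\le2^{r/2}$ and $2^j\Delta_{r-1}(x)>2^{(r-1)/2}$. Summing two geometric series, we get
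\[
\sum_{j:\,r_j(x)=r}\big(2^j\Delta_r(x)^2+2^{r-j}\big)\le2\cdot2^{r/2}\Delta_r(x)+4\cdot2^{(r-1)/2}\Delta_{r-1}(x).
\]
Summing over $r$ and taking expectations gives
\[
\sum_{j\ge1}\Big(2^j\,\E\,\Delta(R_j(s))^2+2^{-j}H(R_j(s))\Big)\lesssim\Gamma.
\]
For some $a\in\{1,\dots,M\}$, the indices $j_l:=a+(l-1)M$, $l\ge1$, contribute at most a fraction $1/M$ of this sum. Put $\mathcal P_l:=\mathcal R_{j_l}$, and stop at a level $m$ where the cells are singletons. Since $h_l=\sum_{i=1}^l2^{l-i}H(\omega_i)$ and $M\ge2$,
\[
\sum_{l\ge1}2^{-j_l}h_l\le2\sum_{l\ge1}2^{-j_l}H(\omega_l)\lesssim\frac\Gamma M,\qquad
\sum_{l\ge1}2^{j_l}\delta_l^2\lesssim\frac\Gamma M.
\]
As $\delta_0=1\le\Gamma$, we also have $\sum_{l\ge1}2^{j_l}\delta_{l-1}^2\lesssim2^M\Gamma$. Both claims follow from the Cauchy--Schwarz inequality and $h_0=0$.\qed

\subsection{Proof of Lemma~\ref{lem:centered}}

We use repeated self-convolution, the device behind \cite{NT}. Normalize so that $\mu(u)=1$, and put $c(u):=\int u(x)u(-x)\,\mu(dx)$. If $z,z'$ are independent with law $u\mu$, then $(z+z')/\sqrt2$ has $\mu$-density
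\[
(\mathsf Su)(x):=\int u\Big(\frac{x+y}{\sqrt2}\Big)\,u\Big(\frac{x-y}{\sqrt2}\Big)\,\mu(dy).
\]
This function is log-concave by Pr\'ekopa's theorem. For fixed $x$, the integrand is an even log-concave function of $y$. Royen's inequality therefore gives
\[
(\mathsf Su)(x)\,(\mathsf Su)(-x)\le\int u\Big(\frac{x+y}{\sqrt2}\Big)u\Big(\frac{-x-y}{\sqrt2}\Big)u\Big(\frac{x-y}{\sqrt2}\Big)u\Big(\frac{y-x}{\sqrt2}\Big)\,\mu(dy).
\]
Integrating in $x$ and using the rotation invariance of $\mu\otimes\mu$, we find that $c(\mathsf Su)\le c(u)^2$. Hence $u_j:=\mathsf S^ju$ satisfies $c(u_j)\le c(u)^{2^j}$.

The measure $u\mu$ is centered and absolutely continuous, and it has finite second moments. By the central limit theorem in total variation, $u_j\mu$ converges to a centered Gaussian measure, and so does its reflection. Therefore
\[
c(u_j)\ge\Big(\int\sqrt{u_j(x)u_j(-x)}\,\mu(dx)\Big)^2\longrightarrow1.
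\]
This is incompatible with $c(u)<1$.\qed

\begin{thebibliography}{99}
\small

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{AAV} A.~R.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{BL} W.~Bednorz and R.~Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 180:1167--1203, 2014.

\bibitem{BobL} S.~G.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.}, 31:2567--2584, 2021.

\bibitem{CR} Y.~Chu and M.~Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv preprint, 2023.

\bibitem{CG} S.~Cox and S.~Geiss. On decoupling in Banach spaces. arXiv:1805.12377, 2018.

\bibitem{CV} S.~Cox and M.~Veraar. Vector-valued decoupling and the Burkholder--Davis--Gundy inequality. \emph{Illinois J. Math.}, 55:343--375, 2011.

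\bibitem{Garling} D.~J.~H.~Garling. Random martingale transform inequalities. In \emph{Probability in Banach Spaces 6}. Birkh\"auser, 1990.

\bibitem{James} R.~C.~James. Nonreflexive spaces of type 2. \emph{Israel J. Math.}, 30:1--13, 1978.

\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67:1877--1904, 2014.

\bibitem{KW} S.~Kwapie\'n and W.~A.~Woyczy\'nski. \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser, 1992.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Liu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv preprint, 2025.

\bibitem{LZ} J.~Liu and I.~Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

\bibitem{Maurer} A.~Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoret. Comput. Sci.}, 650:109--122, 2016.

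\bibitem{NT} S.~Nakamura and H.~Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv preprint, 2025.

\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem{Royen} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145, 2014.

\bibitem{T2} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\end{thebibliography}

\end{document}
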